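# Exact Asymptotic Constants for the Moments of the Modulus of Continuity of Multiparameter Poisson and Empirical Processes with an Arbitrary Copula

Claude

*Autonomous unpublished manuscript*

For every fixed distribution function $F$ on $[0,1]^d$ with uniform marginals we find the exact asymptotics of the $L^\nu$ norm of the modulus of continuity, at mesh $1/m\to0$, of the Poisson and empirical processes. For sample sizes $n\ge m^{1-o(1)}$ the result is uniform in $\nu\ge1$. If $\nu$ is fixed and $n/(m\log m)\to\infty$, the norm is asymptotic to $\kappa\,(2m^{-1}\log m)^{1/2}$, where $\kappa=\operatorname{ess\,sup}\sum_j(\partial_jF)^{1/2}$. For fixed $\nu$ smaller samples are covered too, apart from those of exact order $m^{1-1/q}$, $q\in\mathbb N$. No density or smoothness is assumed.

*AMS subject classifications:* Primary 60G17, Secondary 60G55, 62G30.

*Keywords and phrases:* Poisson process, empirical process, copula, modulus of continuity, exact constant.

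## 1. Introduction and Main Results

Einmahl and Ruymgaart [3] studied Poisson and empirical processes with uniform marginals on the unit cube. They proved that the $\nu$th moment of the modulus of continuity at mesh $1/m$ lies between $C_1(m^{-1}\log m)^{\nu/2}$ and $C_2(m^{-1}\log m)^{\nu/2}$ when $n\ge m^{1+2\delta}$, with unspecified constants depending on $d$, $\nu$, and $\delta$. Exponential upper bounds without this restriction on $n$, again with constants that are not sharp, appear in Einmahl [2, Inequality 5.3] and, for all copulas, in Segers [9, Proposition A.1], where they are attributed to Einmahl and Tsukahara.

In dimension one, exact constants are known from the almost sure results of Stute [10] and of Mason, Shorack, and Wellner [6]; see Raab and Steger [8] for the related occupancy problem. In higher dimensions they are known for the Brownian sheet (Orey and Pruitt [7]). Under conditions on a density they are also known for a different empirical modulus, formed from the masses of small rectangles (Stute [11], Einmahl and Ruymgaart [4]). For a wide class of Gaussian fields Lee and Zhang [5] prove that a constant exists and bound it from both sides. We know of no earlier determination of the constant for a general copula.

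Our purpose is to determine this constant for *every* copula, singular ones included. We also allow much smaller samples than in [3], and moments of growing order. The results are stated below and proved in Section 2. Section 3 contains examples, a consequence for Gaussian processes, and the limitations of the results.

Fix $d\in\mathbb N$ and let $\mathscr F$ be the class of d.f.'s on $[0,1]^d$ with Uniform$(0,1)$ marginals. For $F\in\mathscr F$, let $\hat F_n$ be the empirical d.f. of $n$ independent vectors with d.f. $F$, and let $N_n$ be a Poisson process with $\mathscr EN_n(t)=nF(t)$. Put

$$U_n=n^{1/2}(\hat F_n-F),\qquad Z_n=n^{-1/2}(N_n-nF).\tag{1.1}$$

Let $\mathscr P_m$ consist of the $m^d$ cubes $\prod_j((k(j)-1)/m,\,k(j)/m]$ in $[0,1]^d$, and let $|\cdot|$ be the maximum norm. The modulus of [3] and the usual modulus of a function $\Lambda$ are

$$M(\Lambda;m)=\max_{R\in\mathscr P_m}\sup_{s,t\in R}|\Lambda(s)-\Lambda(t)|,\qquad \bar M(\Lambda;m)=\sup_{|s-t|\le1/m}|\Lambda(s)-\Lambda(t)|.\tag{1.2}$$

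Clearly $M\le\bar M$. We write $\|Y\|_\nu=(\mathscr E|Y|^\nu)^{1/\nu}$.

Each $F\in\mathscr F$ is Lipschitz, so its gradient exists Lebesgue almost everywhere, with values in $[0,1]^d$. Let $\Gamma$ be the *essential range* of $\nabla F$, that is, the support of the image of Lebesgue measure under $\nabla F$. This set is compact, and the results depend on $F$ only through it. Define

$$\kappa(F)=\max_{v\in\Gamma}\sum_{j=1}^dv_j^{1/2}=\operatorname*{ess\,sup}_{t}\sum_{j=1}^d(\partial_jF(t))^{1/2},\qquad r(F)=\max_{v\in\Gamma}\#\{j:v_j>0\}.\tag{1.3}$$

Let $h(y)=(1+y)\log(1+y)-y$ for $y\ge0$, and for $u\ge0$ put

$$b(\lambda,u)=\lambda h^{-1}(u/\lambda)\quad(\lambda>0),\qquad b(0,u)=0.\tag{1.4}$$

For $z\ge0$ define

$$Q(z)=\max\Big\{\sum_{j=1}^db\Big(\frac{nv_j}m,\ \log m+z_j\Big):\ v\in\Gamma,\ z_j\ge0,\ \sum_{j=1}^dz_j\le z\Big\}.\tag{1.5}$$

Limits are taken along an arbitrary sequence of pairs $(n,m)$, and $\sim$ means that the ratio tends to 1.

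**THEOREM 1.1.** *Fix $F\in\mathscr F$ and suppose that*

$$m\to\infty,\qquad\liminf\frac{\log n}{\log m}\ge1.\tag{1.6}$$

*Then, uniformly in real $\nu\ge1$,*

$$\begin{aligned}\|M(Z_n;m)\|_\nu&\sim n^{-1/2}\sup_{z\ge0}e^{-z/\nu}Q(z),\\ \|M(U_n;m)\|_\nu&\sim n^{-1/2}\sup_{z\ge0}e^{-z/\nu}\min(Q(z),n).\end{aligned}\tag{1.7}$$

*Uniformly in $1\le\nu\le\log m$, both norms are asymptotic to $n^{-1/2}Q(0)$, and hence to*

$$\kappa(F)\Big(\frac{2\log m}m\Big)^{1/2}\qquad\text{if }\ \frac n{m\log m}\to\infty,\tag{1.8}$$

$$\Big(\frac{\log m}{\beta m}\Big)^{1/2}\max_{v\in\Gamma}\sum_{j=1}^db(\beta v_j,1)\qquad\text{if }\ \frac n{m\log m}\to\beta\in(0,\infty),\tag{1.9}$$

$$\frac{r(F)\log m}{n^{1/2}\log(n^{-1}m\log m)}\qquad\text{if }\ \frac n{m\log m}\to0.\tag{1.10}$$

*All these statements also hold with $\bar M$ in place of $M$.*

For samples that are polynomially smaller than $m$, the normalized limit is an integer.

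**THEOREM 1.2.** *Fix $F\in\mathscr F$, $\nu\ge1$, and $q\in\mathbb N$. If $m\to\infty$, $n/m^{1-1/q}\to\infty$, and $n/m^{1-1/(q+1)}\to0$, then*

$$n^{1/2}\|M(Z_n;m)\|_\nu\to q\,r(F).\tag{1.11}$$

*Here $Z_n$ may be replaced by $U_n$, and $M$ by $\bar M$.*

We also obtain the asymptotically best values of $C_1$ and $C_2$ in the theorem of [3].

**COROLLARY 1.3.** *Fix $\nu\ge1$. If $m\to\infty$ and $n/(m\log m)\to\infty$, then*

$$\inf_{F\in\mathscr F}\mathscr EM^\nu(Z_n;m)\sim\Big(\frac{2\log m}m\Big)^{\nu/2},\qquad\sup_{F\in\mathscr F}\mathscr EM^\nu(Z_n;m)\sim d^\nu\Big(\frac{2\log m}m\Big)^{\nu/2}.\tag{1.12}$$

*Again $Z_n$ may be replaced by $U_n$, and $M$ by $\bar M$.*

## 2. Proof of the Theorems

The use of coordinate slabs, and of Stirling's formula in the lower bound, follows [3]. Bennett's inequality [1], chaining with brackets, and Poissonization are standard. The main additional ingredients are the geometric inequality (2.6) and the decomposition of an increment in (2.17).

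Write $L=\log m$ and $\mu=n/m$, and fix $\varepsilon\in(0,\frac15)$. The letter $c$ denotes positive numbers that may change from line to line and depend only on $d$ and $\varepsilon$. We identify a d.f. with its measure and write $F\{A\}$ and $F\{g\}=\int g\,dF$; likewise for signed measures. Condition (1.6) is in force until the proof of Theorem 1.2.

We begin with some deterministic facts. Let $\phi(\theta)=e^\theta-1-\theta$. Since $\lambda h(y/\lambda)=\sup_{\theta>0}(\theta y-\lambda\phi(\theta))$, we have

$$b(\lambda,u)=\inf_{\theta>0}\theta^{-1}(u+\lambda\phi(\theta)).\tag{2.1}$$

Thus $b$ is concave, homogeneous of degree one, and non-decreasing in each variable. In particular, for $\alpha,\alpha'>0$,

$$\min(\alpha,\alpha')\,b(\lambda,u)\le b(\alpha\lambda,\alpha'u)\le\max(\alpha,\alpha')\,b(\lambda,u).\tag{2.2}$$

The usual estimates for $h^{-1}$ give

$$(2\lambda u)^{1/2}\le b(\lambda,u)\le(2\lambda u)^{1/2}+\frac u3,\qquad b(\lambda,u)\sim\frac u{\log(u/\lambda)}\quad\text{as }\frac u\lambda\to\infty.\tag{2.3}$$

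So $b$ is continuous, and with $y=(u/\lambda)^{1/2}$ it lies between two absolute constant multiples of $u/\log(1+y)$. Since $\log(1+y\delta^{-1/2})\ge\min(y,1)\log(1+\delta^{-1/2})$, it follows that

$$\frac{b(\delta\lambda,u)}{b(\lambda,u)}\le c\,\frac{\log(e+u/\lambda)}{\log(1+1/\delta)},\qquad0<\delta\le1,\quad\lambda,u>0.\tag{2.4}$$

Condition (1.6) implies $\log(e+L/\mu)=o(L)$. Therefore

$$b(\mu,L)\to\infty,\qquad b(m^{-\eta}\mu,L)=o(b(\mu,L))\quad\text{for each }\eta>0.\tag{2.5}$$

For $B\subset\{1,\dots,d\}$, let $e_B$ be the indicator vector of $B$, and write $x_B=(x_j)_{j\in B}$, $e_j=e_{\{j\}}$, and $\mathbf 1=(1,\dots,1)$. Given a cube $[a,a+\tau\mathbf 1]\subset[0,1]^d$ with $\tau>0$, put

$$D_B=[0,a+\tau e_B]\setminus[0,a].$$

Disjoint index sets $B$ give disjoint sets $D_B$. The next statement shows that one gradient controls all their masses at once.

*For any family of disjoint nonempty sets $B$ there is a single $v\in\Gamma$ such that*

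$$F\{D_B\}\le\tau\sum_{j\in B}v_j\qquad\text{for every }B\text{ in the family}.\tag{2.6}$$

To prove this we may assume that the family is a partition. Let $F_B(x_B)$ be the value of $F$ at the point with coordinates $x_j$ for $j\in B$ and $a_j$ for $j\notin B$. This is a Lipschitz function on $\prod_{j\in B}[a_j,a_j+\tau]$, and its increment along the main diagonal is $F\{D_B\}$.

For $\delta>0$, let $E_B$ be the set of interior points at which $F_B$ is differentiable and

$$\sum_{j\in B}\partial_jF_B>\tau^{-1}F\{D_B\}-\delta.$$

Then $E_B$ has positive Lebesgue measure. Otherwise, integrating along almost every line parallel to the diagonal and using continuity, we would find that the diagonal increment is at most $F\{D_B\}-\delta\tau$.

The product of the $E_B$ therefore has positive measure, and contains a point $x$ at which $\nabla F(x)$ exists and belongs to $\Gamma$. For $j\in B$ and small $y>0$, the difference $F(x+ye_j)-F(x)$ is the mass of a rectangle. That rectangle shrinks when the coordinates $x_i$, $i\notin B$, are lowered to $a_i$. Hence $\partial_jF(x)\ge\partial_jF_B(x_B)$. Letting $\delta\downarrow0$ and using the compactness of $\Gamma$ proves (2.6).

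As a consequence, for such a family,

$$\sum_Bb\big(\mu\tau^{-1}F\{D_B\},\,L+z_B\big)\le Q(z)\qquad\text{if }z_B\ge0,\ \sum_Bz_B\le z.\tag{2.7}$$

Indeed, take $v$ from (2.6) and put $v(B)=\sum_{j\in B}v_j$. Terms with $v(B)=0$ vanish. For the others put $p_j=v_j/v(B)$; by homogeneity,

$$b(\mu v(B),L+z_B)=\sum_{j\in B}b(\mu v_j,\,p_jL+p_jz_B)\le\sum_{j\in B}b(\mu v_j,\,L+p_jz_B).$$

Summing over $B$ gives (2.7).

Taking $a=0$, $\tau=1$, and $B=\{1,\dots,d\}$ in (2.7) gives the middle inequality in

$$(2\mu(L+z))^{1/2}\le b(\mu,L+z)\le Q(z)\le b(d\mu,dL+z).\tag{2.8}$$

The other two follow from (2.3) and concavity. Finally, (2.2) gives

$$Q((1+\varepsilon)z)\le(1+\varepsilon)Q(z),\qquad Q(z)\le(1+z/L)Q(0).\tag{2.9}$$

### Proof of Theorem 1.1 for the Poisson Process

Put $V=n^{1/2}Z_n$. The theorem will follow from two tail estimates.

*Eventually, simultaneously for all $F\in\mathscr F$ and $z\ge0$,*

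$$P\big(\bar M(V;m)>(1+2\varepsilon)Q(z)\big)\le c\,m^{-\varepsilon/4}e^{-z}.\tag{2.10}$$

*For each fixed $F\in\mathscr F$, eventually, simultaneously for all $z\ge0$,*

$$P\big(M(V;m)\ge(1-5\varepsilon)Q(z)\big)\ge(1-\varepsilon)e^{-z}.\tag{2.11}$$

The proof of (2.10) uses only two properties of $V$: that $V+nF$ is a positive measure, and that

$$\mathscr E\exp V\{g\}\le\exp(nF\{\phi(g)\})\qquad\text{for bounded measurable }g.\tag{2.12}$$

For the Poisson process (2.12) is an equality.

Call $g_1,\dots,g_p$ *disjoint* if they take values in $\{-1,0,1\}$ and no two are nonzero at the same point. Apply (2.12) to $\sum_i\theta_ig_i$ with $\theta_i\ge0$, use $\phi(-\theta_i)\le\phi(\theta_i)$, and optimize Markov's inequality over the $\theta_i$. For disjoint functions and $u_i\ge0$ this gives a joint form of Bennett's inequality:

$$P\big(V\{g_i\}>b(nF\{|g_i|\},u_i)\text{ for all }i\le p\big)\le\exp\Big(-\sum_{i=1}^pu_i\Big).\tag{2.13}$$

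Similarly, $\phi(-\theta)\le\theta^2/2$ for $\theta\ge0$ gives, for any Borel set $A$,

$$P\big(-V\{A\}>(2nF\{A\}u)^{1/2}\big)\le e^{-u}.\tag{2.14}$$

*Reduction to a grid.* Let

$$K=\lceil m^{\varepsilon/(20d)}\rceil,\qquad\tau=\frac{K+2}{mK},$$

and take $m$ so large that $m\tau\le1+\varepsilon$, $\tau\le1$, and $mK+1\le m^2$. For $l\ge0$, let $G_l$ be the grid of mesh $2^{-l}/(mK)$ in $[0,1]^d$. It has at most $(2^lm^2)^d$ points.

Given $s$ and $t$, round $t$ up to $t^{(l)}\in G_l$ and $s$ down to $s^{(l)}\in G_l$. The sets

$$[0,t^{(l)}]\setminus[0,t^{(l+1)}]\qquad\text{and}\qquad[0,s^{(l+1)}]\setminus[0,s^{(l)}]\tag{2.15}$$

have mass at most $d2^{-l}/(mK)$. As $s$ and $t$ vary, there are at most $2\,\#G_{l+1}$ of them. Apply (2.14) to each with

$$u=u_l=z+(2d+1)L+(d+1)(l+1).$$

The exceptional probabilities, summed over all sets and all $l$, total at most $2m^{-1}e^{-z}$.

Passing from $l$ to $l+1$ changes $V(t^{(l)})-V(s^{(l)})$ by minus the sum of the $V$-masses of the two sets (2.15). Outside the exceptional event, this change is at most $2(2d\mu2^{-l}u_l/K)^{1/2}$. Since $V+nF$ is positive and $F$ is continuous,

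$$V(t)-V(s)\le\liminf_{l\to\infty}\big(V(t^{(l)})-V(s^{(l)})\big).$$

Summing over $l$ and using (2.8), we obtain, outside the exceptional event,

$$\bar M(V;m)\le\max_{s,t\in G_0,\ |s-t|\le\tau}(V(t)-V(s))+cK^{-1/2}Q(z).\tag{2.16}$$

The maximum is over at most $m^{4d}$ pairs. For each pair put

$$f=1_{[0,t]}-1_{[0,s]},\qquad a_j=\min(s_j,t_j,1-\tau).$$

Then $a\in G_0$ and $s,t\in[a,a+\tau\mathbf 1]\subset[0,1]^d$. The sets $D_B$ below refer to this cube.

Suppose first that $z\ge(4d+1)L/\varepsilon$. The function $f$ vanishes outside $D=D_{\{1,\dots,d\}}$. By (2.13), (2.2), and (2.7), outside an event of probability $m^{-1}e^{-z}$ all pairs satisfy

$$V\{f\}\le b(nF\{D\},(4d+1)L+z)\le(1+\varepsilon)\,b(\mu\tau^{-1}F\{D\},z)\le(1+\varepsilon)Q(z).$$

This proves (2.10) for these $z$. It remains to treat $z<(4d+1)L/\varepsilon$.

*Decomposition of an increment.* We shall split $f$, up to a negligible remainder, into disjoint functions taken from a class with little more than $m$ members.

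For grid values $y\in[0,1-\tau]$ of $G_0$, consider the slabs

$$H_j(y)=\{x:y<x_j\le y+\tau\},$$

each of mass $\tau$. Call two slabs of different directions *linked* if their intersection has mass greater than $\tau/K$. A point lies in at most $K+2$ slabs of any one direction. Hence a given slab is linked to at most $K(K+2)$ slabs of any other direction.

For a pair $s,t$ as above, join $i$ and $j$ when $H_i(a_i)$ and $H_j(a_j)$ are linked. Call the connected components of this graph on $\{1,\dots,d\}$ *blocks*. As the pair varies, a block $B$ together with $a_B$ can be chosen in at most $cmK^{2d-1}$ ways. To see this, choose $B$ and a spanning tree, then the slab at the root, and then the other slabs successively along the tree.

For a block $B$ put $H_B=\bigcup_{j\in B}H_j(a_j)$. For $i\notin B$, let $a_i^B$ be the smallest grid value $y$ at which

$$\big\lfloor K\tau^{-1}F\{H_B\cap\{x_i\le y\}\}\big\rfloor$$

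takes the same value as at $y=a_i$. Then $a_i^B\le a_i$ and

$$F\{H_B\cap\{a_i^B<x_i\le a_i\}\}\le\tau/K.$$

Given $B$ and $a_B$, there are at most $dK+1$ possible values of $a_i^B$. Define

$$g_B(x)=\big(1\{x_B\le t_B\}-1\{x_B\le s_B\}\big)\prod_{i\notin B}1\{x_i\le a_i^B\},\qquad g_0=f-\sum_Bg_B.\tag{2.17}$$

The class $\mathscr G$ of all functions $g_B$, over all pairs and all their blocks, satisfies

$$\#\mathscr G\le cmK^{2d-1}(K+3)^{2d}(dK+1)^d\le cm^{1+\varepsilon/4}.\tag{2.18}$$

Each $g_B$ vanishes outside $D_B$, so the $g_B$ belonging to one pair are disjoint. Moreover $g_B=f$ wherever $g_B\ne0$. Thus $g_0$ takes values in $\{-1,0,1\}$, and $g_0(x)\neq0$ means that $f(x)\ne0$ while all $g_B(x)=0$.

For such an $x$ we have $x\le a+\tau\mathbf 1$, and the set $\{j:x_j>a_j\}$ is nonempty. If this set meets two blocks, then $x$ lies in two unlinked slabs $H_i(a_i)$ and $H_j(a_j)$. If it is contained in a block $B$, then $x\in H_B$ and $a_i^B<x_i\le a_i$ for some $i\notin B$. Consequently

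$$F\{|g_0|\}\le2d^2\tau/K.$$

By (2.13), (2.5), and (2.8), outside an event of probability $m^{-1}e^{-z}$ all pairs satisfy

$$V\{g_0\}\le b\big(4d^2\mu/K,(4d+1)L+z\big)\le c\,b(\mu/K,L)=o(Q(z)).\tag{2.19}$$

The last estimate is uniform in $F$ and in the present range of $z$.

*Completion of the upper bound.* For $g\in\mathscr G$, let $I(g)$ be the smallest $u\ge0$ with $V\{g\}\le b(nF\{|g|\},u)$. For $0<\theta<1$ write

$$e^{\theta I(g)}=1+\int_0^\infty\theta e^{\theta u}1\{I(g)>u\}\,du.$$

Multiply these identities for disjoint $g_1,\dots,g_p$, expand, and apply (2.13) to each term. This gives

$$\mathscr E\exp\Big(\theta\sum_{i=1}^pI(g_i)\Big)\le(1-\theta)^{-p}.$$

Take $\theta=(1+\varepsilon/2)/(1+\varepsilon)$. By Markov's inequality and (2.18), the statement

$$\sum_{i=1}^pI(g_i)\le(1+\varepsilon)(pL+z)\quad\text{for all }p\le d\text{ and all disjoint }g_1,\dots,g_p\in\mathscr G\tag{2.20}$$

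fails with probability at most

$$c\sum_{p=1}^dm^{p(1+\varepsilon/4)}e^{-(1+\varepsilon/2)(pL+z)}\le cm^{-\varepsilon/4}e^{-z}.$$

Assume (2.20), and for the blocks of a given pair put $z_B=(I(g_B)/(1+\varepsilon)-L)^+$. Applying (2.20) to the blocks with $z_B>0$ shows that $\sum_Bz_B\le z$. Since $n\le(1+\varepsilon)\mu/\tau$, (2.2) and (2.7) yield

$$\sum_BV\{g_B\}\le\sum_Bb\big(nF\{D_B\},(1+\varepsilon)(L+z_B)\big)\le(1+\varepsilon)Q(z).$$

Together with (2.16) and (2.19), this proves (2.10).

*The lower bound.* Now fix $F$. If (2.11) were false, it would fail at every term of some subsequence, with $z$ depending on the term. So we let $z$ vary arbitrarily with $(n,m)$, and it suffices to prove the inequality along a further subsequence.

We first show that, along a subsequence, there are a *fixed* $v\in\Gamma$ and numbers $z_j\ge0$ with $\sum_jz_j\le z$ such that

$$\sum_{j=1}^db(\mu v_j,L+z_j)\sim Q(z).\tag{2.21}$$

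Suppose that $(L+z)/\mu$ is bounded. Take maximizers $v',z_1,\dots,z_d$ in (1.5), and a subsequence along which $v'\to v$. By concavity $b$ is subadditive in its first variable. Replacing $v'$ by $v$ therefore loses at most $d\,b(|v'-v|\mu,L+z)$, which is $o(Q(z))$ by (2.4) and (2.8).

Otherwise we may assume that $(L+z)/\mu\to\infty$. Put $r=r(F)$, which is positive by (2.8). Concavity gives

$$Q(z)\le r\,b(\mu,L+z/r).\tag{2.22}$$

Choose $v\in\Gamma$ with $r$ positive coordinates. Put $z_j=z/r$ for these coordinates and $z_j=0$ for the others. By (2.3), the sum in (2.21) is asymptotic to the right side of (2.22). This proves (2.21) in both cases.

Let $J=\{j:v_j>0\}$. Since $v\in\Gamma$, there is a point $t\in(0,1)^d$ with $\partial_jF(t)>(1-\varepsilon/2)v_j$ for all $j\in J$. Fix $\sigma>0$ so small that $t_j+\sigma<1$ and

$$F(t+\sigma e_j)-F(t)\ge(1-\varepsilon/2)v_j\sigma,\qquad j\in J.$$

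For $j\in J$ and integers $k$ with $((k-1)/m,k/m]\subset(t_j,t_j+\sigma]$, define

$$S_{j,k}=\{x:(k-1)/m<x_j\le k/m,\ \ x_i\le t_i\text{ for all }i\ne j\}.\tag{2.23}$$

All these sets are pairwise disjoint. For given $j$ there are at most $\sigma m$ of them, each has mass at most $1/m$, and their total mass is at least $(1-\varepsilon/2)v_j\sigma-2/m$. Hence there is a fixed $\gamma>0$ such that, for large $m$ and each $j\in J$,

$$F\{S_{j,k}\}\ge(1-\varepsilon)v_j/m\qquad\text{for at least }\gamma m\text{ values of }k.\tag{2.24}$$

Given one index $k(j)$ for each $j\in J$, put $s_j=(k(j)-1)/m$ for $j\in J$ and $s_j=t_j$ otherwise. Let

$$T=[0,s+m^{-1}e_J]\setminus[0,s].$$

Since $s\ge t$, the set $T$ contains every $S_{j,k(j)}$ and meets none of the other sets (2.23). For $0<y<1/m$, the points $s+ye_J$ and $s+m^{-1}e_J$ lie in the same member of $\mathscr P_m$. By right continuity and the uniformity of the marginals,

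$$M(V;m)\ge V\{T\},\qquad nF\{T\}\le d\mu.\tag{2.25}$$

Next let $\Pi$ be a Poisson variable with mean $\lambda>0$, and put $y=b(\lambda,u)$. If $u$ and $y$ both exceed a number depending only on $\varepsilon$, then

$$P(\Pi-\lambda\ge(1-2\varepsilon)y)\ge e^{-(1-\varepsilon)u}.\tag{2.26}$$

Indeed, at least $\varepsilon y-1$ integers $i$ satisfy $(1-2\varepsilon)y\le i-\lambda\le(1-\varepsilon)y$. For each of them, Stirling's formula and the convexity of $h$ give

$$P(\Pi=i)\ge\frac{\exp(-\lambda h((i-\lambda)/\lambda))}{e\,i^{1/2}}\ge\frac{e^{-(1-\varepsilon)u}}{e(\lambda+y)^{1/2}}.$$

Since $\lambda\le y^2/(2u)$, we have $\varepsilon y-1\ge e(\lambda+y)^{1/2}$ for large $u$ and $y$, and (2.26) follows.

By (2.2) and (2.5), we may apply (2.26) with $u=L+z_j$ to the sets in (2.24). For each of these sets, the event

$$V\{S_{j,k}\}\ge(1-3\varepsilon)\,b(\mu v_j,L+z_j)$$

has probability at least $m^{\varepsilon-1}e^{-z_j}$. These events are independent. For given $j$, at least one occurs with probability at least

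$$1-\exp(-\gamma m^\varepsilon e^{-z_j})\ge e^{-z_j}\big(1-\exp(-\gamma m^\varepsilon)\big),$$

by concavity. So with probability at least $(1-o(1))e^{-z}$, one occurs for every $j\in J$. In that case form $T$ from the smallest successful indices.

Conditionally on all the $V\{S_{j,k}\}$, the $V$-mass of the rest of $T$ has mean zero and variance at most $d\mu$. By (2.8), $d\mu=o(Q(z)^2)$. Chebyshev's inequality and (2.21) therefore give an event $E$, determined by the Poisson process, such that

$$P(E)\ge(1-o(1))e^{-z},\qquad V\{T\}\ge(1-4\varepsilon)Q(z)\ \text{ on }E.\tag{2.27}$$

In view of (2.25), this proves (2.11).

*Passage to moments.* Let $A=\sup_{z\ge0}e^{-z/\nu}Q(z)$, which is finite by (2.9). From (2.11), for all $\nu\ge1$,

$$\|M(V;m)\|_\nu\ge(1-\varepsilon)(1-5\varepsilon)A.\tag{2.28}$$

For the other direction put

$$Y=\Big(\frac{\bar M(V;m)}{(1+\varepsilon)(1+2\varepsilon)A}\Big)^\nu.$$

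By (2.9), $Q((1+\varepsilon)z)\le(1+\varepsilon)Ae^{z/\nu}$. Hence (2.10) gives $P(Y>e^z)\le cm^{-\varepsilon/4}e^{-(1+\varepsilon)z}$, and

$$\mathscr EY\le1+\int_0^\infty e^zP(Y>e^z)\,dz\le1+cm^{-\varepsilon/4}.\tag{2.29}$$

This holds uniformly in $\nu$ and $F$. Since $M\le\bar M$ and $\varepsilon$ is arbitrary, the first line of (1.7) follows for both moduli.

If $\nu\le L$, then (2.9) gives $Q(z)\le e^{z/\nu}Q(0)$, so $A=Q(0)$. Formula (1.8) now follows from (2.3), and (1.9) from (2.2). Formula (1.10) follows from (2.3) and the argument at (2.22) with $z=0$. This completes the Poisson case.

### Proof of Theorem 1.1 for the Empirical Process

Put $V^*=n^{1/2}U_n$ and $Q^*(z)=\min(Q(z),n)$. We show that (2.10) and (2.11) hold for $V^*$ and $Q^*$.

Inequality (2.12) holds for $V^*$, because

$$\mathscr E\exp V^*\{g\}=(F\{e^g\})^ne^{-nF\{g\}}\le\exp(nF\{\phi(g)\}).$$

Thus (2.10) holds for $V^*$ and $Q$. Since $\bar M(V^*;m)\le n(1+d/m)$, it also holds for $V^*$ and $Q^*$.

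For the lower bound we again pass to subsequences. Suppose first that $(L+z)/n\to0$. Take the Poisson process $V$, the event $E$, and the set $T$ from (2.27), and let $N$ be the total number of Poisson points. If $N<n$, add $n-N$ independent points with d.f. $F$. If $N>n$, delete $N-n$ points chosen uniformly at random. The result is distributed as a sample of size $n$, and we use it to define $V^*$.

Put $\rho=b(n,L+z)/n$. By (2.3) and (2.8),

$$\rho\to0,\qquad\rho\mu\le c(\mu(L+z)/m)^{1/2}=o(Q(z)).$$

By (2.13), $P(N>n(1+\rho))\le m^{-1}e^{-z}$. Hence the event $E'=E\cap\{N\le n(1+\rho)\}$ has probability at least $(1-o(1))e^{-z}$.

On $E'$, given the Poisson process, the expected number of points deleted from $T$ is at most $\rho(V\{T\}+d\mu)$. This is $o(V\{T\})$, uniformly on $E'$. By Markov's inequality, with conditional probability $1-o(1)$,

$$M(V^*;m)\ge V^*\{T\}\ge(1-\varepsilon)V\{T\}\ge(1-5\varepsilon)Q(z).$$

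This gives (2.11) in the first case.

Suppose next that $(L+z)/n$ is bounded away from zero. Since $L=o(n)$, we have $z/L\to\infty$, and (2.8) and (2.3) give $Q(z)\le(1+o(1))z/L$. The integer $i=\lfloor\min(z/L,n)\rfloor$ therefore satisfies

$$i\ge(1-o(1))Q^*(z),\qquad\mu=o(i).$$

With probability $m^{-i}\ge e^{-z}$, the first $i$ observations all have first coordinate in $(0,1/m]$. In that case $M(V^*;m)\ge i-\mu$, and (2.11) follows again.

The inequalities (2.9) remain true for $Q^*$, so the passage to moments is unchanged. Finally, $Q(0)=o(n)$ by (2.8) and (2.3), so eventually $Q^*(0)=Q(0)$. Theorem 1.1 is proved. ∎

### Proof of Theorem 1.2

The assumptions give $n\to\infty$, $\mu\to0$, $m\mu^q\to\infty$, and $m\mu^{q+1}\to0$. Write $r=r(F)$, and let $V$ denote either $n^{1/2}Z_n$ or $n^{1/2}U_n$.

For the lower bound, choose $v\in\Gamma$ with $r$ positive coordinates. The construction (2.23)–(2.25) did not use (1.6), so it is available. Each set in (2.24) contains at least $q$ Poisson points with probability at least a fixed multiple of $\mu^q$. Since $m\mu^q\to\infty$, with probability tending to 1 we can choose $T$ to contain at least $qr$ points.

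In the coupling above, $qr$ specified points all survive with probability tending to 1, because $N/n\to1$ in probability. So for both processes

$$P(M(V;m)\ge qr-d\mu)\to1.\tag{2.30}$$

For the upper bound, join two points of the process when they differ by at most $1/m$ in some coordinate. Fix a tree on $q+1$ vertices. Integrating out leaves successively, we see that the expected number of its copies in this graph is at most

$$n^{q+1}(2d/m)^q\to0.$$

Hence, with probability tending to 1, every connected component has at most $q$ points.

In $\bar M(V;m)$ it suffices to take rational $s$ and $t$: round both up to multiples of $2^{-l}/m$ and use right continuity. For such a pair put $\tau=1/m$ and $a_j=\min(s_j,t_j,1-\tau)$. Only countably many sets $D_B$ arise, so almost surely none of those with $F\{D_B\}=0$ contains a point of the process.

A point $x$ of the process in $[0,s]\,\triangle\,[0,t]$ belongs to $D_{B(x)}$, where $B(x)=\{j:x_j>a_j\}\ne\varnothing$. Points in different components have disjoint sets $B(x)$. Choose one such point from each component that meets the symmetric difference. By (2.6), some $v\in\Gamma$ has a positive coordinate in each of the corresponding sets $B(x)$. So at most $r$ components meet the symmetric difference, and

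$$P(\bar M(V;m)\le qr+d\mu)\to1.\tag{2.31}$$

Finally, let $Y$ be the largest number of points in any of the $dm$ slabs $\{x:(k-1)/m<x_j\le k/m\}$. Then $\bar M(V;m)\le2dY+d\mu$, and eventually

$$P(Y\ge i)\le dm\mu^i/i!\le d/i!\qquad\text{for all }i\ge q+1.$$

Every moment of $\bar M(V;m)$ is therefore bounded along the sequence. The theorem follows from (2.30), (2.31), and uniform integrability. ∎

### Proof of Corollary 1.3

The bound (2.29) is uniform in $F$, and

$$Q(0)\le d\,b(\mu,L)\sim d(2\mu L)^{1/2}.$$

This gives the upper bound for the supremum. It is attained asymptotically by $F(t)=\prod_jt_j$, for which $\kappa(F)=d$.

Each modulus is at least the corresponding modulus of the first marginal process, whose law does not depend on $F$. Theorem 1.1 with $d=1$ thus gives the lower bound for the infimum. It is attained asymptotically by $F(t)=\min_jt_j$, for which $\Gamma=\{e_1,\dots,e_d\}$ and $\kappa(F)=1$. ∎

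## 3. Some Comments

It was observed in [3] that a degenerate $F$ can lower the effective dimension of the process without changing the order of the moments. The number $\kappa(F)$ measures this effect. By (2.6), the function $y\mapsto F(y\mathbf 1)$ has Lipschitz constant at most $\kappa(F)$. Hence $1\le\kappa(F)\le d$, and $\kappa(F)=1$ forces $F(y\mathbf 1)=y$, that is, $F(t)=\min_jt_j$.

At the other extreme, suppose that $F\{x_i>1-\tau,\ x_j>1-\tau\}=o(\tau)$ as $\tau\downarrow0$ for all $i\neq j$, as happens for any bounded density. Then (2.6), applied to singletons with $a=(1-\tau)\mathbf 1$, shows that $\mathbf 1\in\Gamma$. In this case

$$\kappa(F)=r(F)=d,\qquad Q(z)=b(dn/m,\ d\log m+z).$$

All intermediate values of $\kappa$ occur, since differentiation gives

$$\kappa\Big((1-p)\min_jt_j+p\prod_jt_j\Big)=1+(d-1)p^{1/2},\qquad0\le p\le1.\tag{3.1}$$

For a smooth example, take the Gumbel copula $F(t)=\exp(-(\sum_jx_j^\theta)^{1/\theta})$, where $x_j=-\log t_j$ and $\theta\ge1$. Here $\partial_jF=(F/t_j)w_j^{1-1/\theta}$ with $w_j=x_j^\theta/\sum_ix_i^\theta$. Using $F\le t_j$ and concavity, and then letting $t\to\mathbf 1$ along the diagonal, we find $\kappa(F)=d^{(1+1/\theta)/2}$.

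For fixed $F$ and $\nu$, as $m\to\infty$, the order $(m^{-1}\log m)^{\nu/2}$ found in [3] is correct *if and only if* $\liminf n/(m\log m)>0$. Along subsequences satisfying (1.6), this is read off from (1.8)–(1.10). Along subsequences with $n\le m^{1-\eta}$ for some $\eta>0$, a single jump of size $n^{-1/2}$ is already too large.

High moments are governed by a different constant. Put $\kappa_1=\operatorname{ess\,sup}\sum_j\partial_jF$. By (2.3) and the Cauchy–Schwarz inequality, including its case of equality,

$$(2\mu\kappa_1z)^{1/2}\le Q(z)\le(2\mu\kappa_1(dL+z))^{1/2}+dL+z.$$

So if $m\to\infty$, $\nu/\log m\to\infty$, and $\nu m/n\to0$, both norms in (1.7) are asymptotic to $(\kappa_1\nu/(em))^{1/2}$. Formula (1.7) describes the whole transition from (1.8) to this behavior.

There is also an almost sure consequence. Let $W_F$ be the continuous centered Gaussian process with covariance $F(s\wedge t)$. For every $F\in\mathscr F$,

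$$\lim_{m\to\infty}\Big(\frac m{2\log m}\Big)^{1/2}\bar M(W_F;m)=\kappa(F)\qquad\text{a.s.}\tag{3.2}$$

For the ordinary Brownian sheet, the exact modulus goes back to [7].

To prove (3.2), recall that $Z_n$ converges weakly to $W_F$ in the supremum norm [12, Section 3.5]. Taking $z=0$ in (2.10) and (2.11), and letting $n$ grow fast enough with $m$, gives (3.2) in probability. The increments involved have variance at most $d/m$. By Borell's inequality [12, Proposition A.2.1], the normalized modulus therefore differs from its median by more than $\varepsilon$ with probability at most $2m^{-\varepsilon^2/d}$. The Borel–Cantelli lemma gives almost sure convergence along $m=\lfloor\alpha^i\rfloor$ for each $\alpha>1$. Since $\bar M$ is monotone in $m$, letting $\alpha\downarrow1$ yields (3.2).

The results have three limitations. First, they are asymptotic, with $d$ fixed, and do not give the best constants for a given $m$.

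Second, for $d\ge2$ the convergence in (1.8) cannot be uniform in $F$, although the upper bound is. To see this, put mass $1-p$ uniformly on the diagonal of $[0,1-p]^d$ and mass $p$ uniformly on $[1-p,1]^d$. Then $\kappa=d$ for every $p>0$. For fixed $n$ and $m$, however, the moments tend as $p\downarrow0$ to those for $\min_jt_j$, where $\kappa=1$.

Third, we have not determined a limit when $n$ is of exact order $m^{1-1/q}$. For $q\ge2$, the two halves of the proof of Theorem 1.2 still show that all limit points of $n^{1/2}\|M\|_\nu$ lie in $[(q-1)r(F),\,qr(F)]$. In these windows the modulus need not concentrate at one value, as the birthday problem shows for $d=1$ and $q=2$.
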